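\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{times,cite,amsmath,amssymb,algorithmic,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newenvironment{pf}{\par\textbf{Proof.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{BLMA: A Short Convergence Proof for the\\ Blind Matching Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the blind matching algorithm (BLMA) of Hamza and Shamma for finite two-sided markets with monotone, bounded agreement functions. In this algorithm, a new match raises both partners' aspiration levels by at least $\epsilon$, and a rejected single agent lowers its level by $\delta$. Hamza and Shamma showed that for $\epsilon>\delta>0$, from the empty matching and any initial aspirations, BLMA converges to an $\epsilon$-pairwise stable outcome with probability one. We give a shorter, self-contained proof. It uses a single priority rule: match a blocking pair if there is one, and otherwise lower a single agent, always preferring the same side of the market. We show that this rule changes sides at most once, so its steps can be counted directly. The proof also covers $\epsilon=\delta$ and gives an explicit geometric tail bound on the convergence time.
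\end{abstract}

\section{Introduction}

In the assignment game of Shapley and Shubik \cite{shsh}, agents on two sides of a market form pairs and divide the value that each pair creates. The generalized assignment game allows the partners' utilities to depend nonlinearly on this division \cite{dg}. In both models, an outcome is pairwise stable when no agent would rather be alone and no two agents can both gain by making a new deal with each other.

Hamza and Shamma \cite{hs} showed that an approximate form of stability can arise from random encounters alone. In their blind matching algorithm (BLMA), every agent holds an aspiration level. Two agents who meet may match if both can gain at least $\epsilon$. If they cannot, those of the two who are single lower their levels by $\delta<\epsilon$. The feasible aspirations of each pair are described by an agreement function, which only has to be monotone and bounded. The main theorem of \cite{hs} says that this process, started from the empty matching, reaches an $\epsilon$-pairwise stable outcome with probability one.

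In this paper, we give a short proof of that theorem in its full generality. As in \cite{hs}, it is enough to steer the process to stability by a bounded number of well-chosen encounters, since chance will eventually supply them. The difficulty is that aspirations move both up and down, so there is no obvious measure of progress.

We remove this difficulty by giving one side of the market a fixed priority. Whenever no pair can improve, we lower a single agent with positive aspiration, taken from the preferred side if possible. The rule turns to the other side at most once and never turns back. Aspirations on one side only rise between the first match and the turn, and aspirations on the opposite side only rise after the turn. This bounds the number of matches, and the theorem follows.

Section~\ref{sec:lit} discusses earlier work and identifies the ideas that we borrow. Section~\ref{sec:main} contains the model, the theorem and the complete proof. Section~\ref{sec:app} applies the same proof to negotiations that may fail, and Section~\ref{sec:conc} offers closing remarks.

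\section{Related Literature}
\label{sec:lit}

\subsection{Related Work in Matching Theory}

Roth and Vande Vate \cite{rv} proved that random rematching converges in the marriage problem by exhibiting a path to stability from every matching. Chen, Fujishige and Yang \cite{cfy} obtained such paths in markets with salaries. Of the known constructions, ours most resembles that of Ackermann et al.\ \cite{ack}, which Cseh and Skutella \cite{cs} extended to stable allocations. It has two phases, each with its own monotone quantity, and the second phase does not undo the first. We use this pattern as well. Bounding the number of matches by the rise of prices on one side is a standard argument for salary adjustment processes and ascending auctions \cite{ck,dgs}.

\subsection{Related Work on Aspiration Dynamics}

BLMA builds on the aspiration dynamics of Nax and Pradelski \cite{np} for transferable utility. In that setting, Pradelski and Nax \cite{pn} study a ``market sentiment'' that temporarily makes one side more willing to adjust, and show that it can speed up convergence. Our priority rule has a similar flavor, but it is only a device in the proof and leaves the algorithm unchanged. Hamed and Shamma \cite{hams} treat $B$-matchings with transferable utility on a discrete grid, using equality graphs, augmenting paths and aspiration transfers.

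The argument nearest to ours is the original one \cite{hs}. It first removes all blocking pairs. It then makes the state ``tight,'' so that each single agent with positive aspiration is one decrement away from creating a blocking pair. Next it passes a token along a chain of displaced agents, distinguishing three scenarios, until the number of such single agents drops. It then tightens the state again and repeats.

We keep three observations from that proof. A single agent can be lowered on its own by activating it with a matched agent. A decrement of $\delta$ is repaid by the next match of the same agent. Finally, displacements on one side push up aspirations on the other. Our contribution is the fixed priority, which makes the tight states, the token, the three scenarios and the induction on the number of single agents unnecessary. We use no result from the works above.

\section{Context-free BLMA Algorithm}
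\label{sec:main}

\subsection{Setup}

We follow the model of \cite{hs}. The two sides of the market are disjoint finite sets $\cK$ and $\cL$, of sizes $K,L\ge1$, and $n=K+L$. The letters $k$ and $\ell$ always denote agents of $\cK$ and $\cL$, respectively. A \emph{matching} $\mu$ is a set of disjoint pairs $(k,\ell)$, and an agent in none of these pairs is \emph{single}. Agent $k$ has an \emph{aspiration level} $a_k\in\mathbb{R}_+$, and agent $\ell$ has an aspiration level $b_\ell\in\mathbb{R}_+$. A \emph{state} is a triple $z=(\mathbf a,\mathbf b,\mu)$.

\begin{definition}
A \textbf{matching problem} assigns to each pair $(k,\ell)$ an \textbf{agreement function} $\cA_{k\ell}:\mathbb{R}_+^2\to\{0,1\}$ with two properties:
\begin{enumerate}
\item \emph{Monotonicity:} $\cA_{k\ell}$ is nonincreasing in each argument.
\item \emph{Boundedness:} for some $\gamma>0$, $\cA_{k\ell}(a,b)=1$ implies $a<\gamma$ and $b<\gamma$.
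\end{enumerate}
\end{definition}

There are finitely many pairs, so we fix one $\gamma$ that serves them all. Given $\epsilon>0$, call a pair $(k,\ell)$ \emph{blocking} if $\cA_{k\ell}(a_k+\epsilon,b_\ell+\epsilon)=1$. The two agents of a blocking pair may already be matched to each other. Call an agent \emph{waiting} if it is single and its aspiration is positive.

\begin{definition}
\label{def:stable}
A state is \textbf{$\epsilon$-pairwise stable}, or \emph{stable} for short, if
\begin{enumerate}
\item $\cA_{k\ell}(a_k,b_\ell)=1$ for every $(k,\ell)\in\mu$,
\item no pair is blocking, and
\item no agent is waiting.
\end{enumerate}
\end{definition}

\subsection{BLMA Algorithm}

Algorithm~\ref{alg:main} restates BLMA. One pass through its loop is a \emph{stage}, and a stage that executes Lines 6--7 is a \emph{match}. The random draws in Lines 3 and 5 are independent of each other and of the past.\footnote{We take $\eta$ to be the probability of a match, as in the verbal description in \cite{hs}. The pseudocode there tests $\textsc{rand}[0,1]\ge\eta$. Under that reading, replace $\eta$ by $1-\eta$ below and exclude $\eta=1$, for which no match would ever form.} The selection in Line 7 is unrestricted: it may be random or adversarial, and may depend on the entire past.

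\begin{algorithm}
\caption{BLMA \cite{hs}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Start with any $\mathbf a\ge0$, $\mathbf b\ge0$, and with $\mu=\emptyset$.
\LOOP
\STATE Activate a uniformly random pair $(k,\ell)\in\cK\times\cL$.
\IF{$(k,\ell)$ is blocking}
\IF{a coin with success probability $\eta$ succeeds}
\STATE Remove from $\mu$ all pairs containing $k$ or $\ell$, and add $(k,\ell)$.
\STATE Replace $(a_k,b_\ell)$ by any $(a',b')$ with $a'\ge a_k+\epsilon$, $b'\ge b_\ell+\epsilon$, $\cA_{k\ell}(a',b')=1$.
\ENDIF
\ELSE
\STATE Each of $k,\ell$ that is single replaces its aspiration $c$ by $\max(c-\delta,0)$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Let $\Gamma$ be the maximum of $\gamma$ and all initial aspirations, and put
$$
T=\lceil n\gamma/\epsilon\rceil\,\bigl(1+n\lceil\Gamma/\delta\rceil\bigr),
\qquad p=\frac{\eta}{KL}.
$$
The first assertion below, for $\epsilon>\delta$, is Theorem~1 of \cite{hs}.

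\begin{theorem}
\label{thm:main}
\textit{Let $\epsilon\ge\delta>0$ and $\eta\in(0,1]$. For every matching problem, all initial $\mathbf a,\mathbf b\ge0$ with $\mu=\emptyset$, and every selection rule in Line 7, BLMA with probability one reaches an $\epsilon$-pairwise stable state in finitely many stages and stays in that state. Moreover, for every integer $m\ge1$,}
\begin{equation}
\Pr[\text{the state after $mT$ stages is not stable}]\le(1-p^T)^m.
\label{eq:tail}
\end{equation}
\end{theorem}

\subsection{Proof}
\label{sec:proof}

Four facts can be read off Algorithm~\ref{alg:main}. Condition 1 of Definition~\ref{def:stable} always holds, because it holds when a pair forms and Line 10 affects only single agents. A stable state never changes. No aspiration ever exceeds $\Gamma$. Once the matching is nonempty, it stays nonempty.

By the first fact, an unstable state has a blocking pair or a waiting agent. At such a state, the following \textbf{priority rule} prescribes the next stage, with ties broken in a fixed order.
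\begin{itemize}
\item[\textbf{R1.}] If some pair is blocking, activate it and let it match.
\item[\textbf{R2.}] Otherwise, if some $\ell\in\cL$ is waiting, activate it with a matched $k$ (with any $k$ if $\mu=\emptyset$).
\item[\textbf{R3.}] Otherwise, activate a waiting $k\in\cK$ with any $\ell$.
\end{itemize}
The rule places no restriction on the selection in Line 7. Note that R3 changes only $a_k$, since it is used only when all single agents of $\cL$ have aspiration zero.

A \textbf{guided run} is a finite sequence of consecutive stages of the algorithm, each of which starts at an unstable state and follows the rule.

\begin{claim}
\label{claim:order}
\textit{In a guided run, R2 is never used after R3.}
\end{claim}

\begin{pf}
Call a state \emph{clean} if no pair is blocking and no agent of $\cL$ is waiting. Suppose R3 is used at a state $z$, which is then clean, and lowers $a_k$. If no blocking pair appears, the new state is clean.

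Otherwise, every blocking pair contains $k$, so the next stage is R1 and matches $k$. Since $\epsilon\ge\delta$, every aspiration is now at least its value in $z$. By monotonicity, no pair is blocking. Since $k$ was single, no agent of $\cL$ has become single, so none is waiting. The state is again clean.

At a clean state the rule can only use R3. Hence, from its first R3 on, the run consists of uses of R3, each followed by at most one R1.
\end{pf}

\begin{claim}
\label{claim:count}
\textit{A guided run has fewer than $T$ stages.}
\end{claim}

\begin{pf}
Cut the run into two parts just before its first R3. If there is no R3, the second part is empty.

The first part uses only R1 and R2. After its first match the matching is nonempty, so R2 activates only matched agents of $\cK$, and no $a_k$ decreases for the rest of this part. Each match involving $k$ raises $a_k$ by at least $\epsilon$ and leaves it below $\gamma$. Thus each $k$ takes part in fewer than $\gamma/\epsilon$ matches of the first part.

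By Claim~\ref{claim:order}, the second part uses only R1 and R3, so no $b_\ell$ decreases in it. In the same way, each $\ell$ takes part in fewer than $\gamma/\epsilon$ matches of the second part. The whole run therefore contains $N<n\gamma/\epsilon$ matches.

These matches separate the other stages into $N+1$ possibly empty stretches. Within a stretch no aspiration rises, and every stage lowers some positive aspiration by $\delta$ or to zero. A stretch thus has at most $n\lceil\Gamma/\delta\rceil$ stages, and the run has fewer than $(N+1)(1+n\lceil\Gamma/\delta\rceil)\le T$ stages.
\end{pf}

Theorem~\ref{thm:main} now follows. Call a stage \emph{good} if it starts at a stable state or follows the priority rule. The rule asks only for one particular pair and at most one successful coin. So, given any past, the next stage is good with probability at least $p$, and the next $T$ stages are all good with probability at least $p^T$.

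A block of $T$ good stages ends in a stable state. Otherwise, since stable states never change, all of its stages would start at unstable states, and the block would be a guided run of length $T$, contrary to Claim~\ref{claim:count}. Applying this to $m$ successive blocks gives (\ref{eq:tail}). Letting $m\to\infty$ shows that a stable state is reached with probability one, and the algorithm then stays there. \hfill$\blacksquare$

\section{Application: Negotiations That May Fail}
\label{sec:app}

In the cognitive radio applications of \cite{hs}, agents test for agreement by exchanging random offers. A blocking pair may then overlook an available improvement and behave as if none existed. This suggests the following variant of BLMA. The activation of a pair and the success of its negotiation may depend on the past in any way. In addition, when a blocking pair is activated but does not match, its single members may lower their aspirations as in Line 10.

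\begin{proposition}
\textit{Let $\epsilon\ge\delta>0$ and start from $\mu=\emptyset$. Suppose there is a constant $q>0$ such that, given any past, each nonblocking pair is activated with probability at least $q$, and each blocking pair is activated and matches with probability at least $q$. Then Theorem~\ref{thm:main} holds for this variant, with $q$ in place of $p$.}
\end{proposition}

\begin{pf}
The four facts at the start of Section~\ref{sec:proof} remain true. A guided run contains no failed negotiation by a blocking pair, so Claims~\ref{claim:order} and~\ref{claim:count} are unaffected. Each stage is good with conditional probability at least $q$, and the last part of the proof applies unchanged.
\end{pf}

The existence of $q$ must be checked separately for any particular negotiation protocol.

\section{Conclusion}
\label{sec:conc}

We proved the convergence theorem for BLMA from one priority rule. The assumptions have separate roles. Monotonicity and $\epsilon\ge\delta$ ensure that the rule changes sides at most once. Boundedness limits the number of steps before and after that change, whatever aspirations the matched agents select. Random activation ensures that the rule is eventually followed for long enough.

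The number of guided steps is polynomial in $n$, $\gamma/\epsilon$ and $\Gamma/\delta$. The resulting bound $Tp^{-T}$ on the expected convergence time is exponential in $T$, and we make no claim that BLMA itself converges quickly. For related memoryless dynamics in assignment games, convergence can indeed take exponential time \cite{lp}.

\end{document}
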